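# Bracketing the Ordinal Estimands of Long-Term Treatment Effects with Combined Experimental and Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Sasaki (2024) order two formulae that use a short-term experiment to correct selection in long-term observational data, one based on latent unconfoundedness (LU) and one on equi-confounding bias (ECB). We ask what any other formula could deliver. For a continuously distributed scalar short-term outcome under overlap, we study all *ordinal* formulae. These are invariant to monotone recoding of either outcome, aggregate over treated subgroups, and give the obvious answer when there is no short-term selection or no change in outcomes. Their values are exactly those of the LU formula applied to more concordant versions of the untreated data. If the latent propensity score is nonincreasing, their estimands of the average effect on the treated, for bounded outcomes, fill exactly the interval from the LU estimand to the quantile-quantile ECB estimand. This monotonicity is testable, and it is necessary if the ordering is to hold for every long-term outcome. The two endpoints are also the only ordinal formulae that come from a just-identifying condition which is coherent across groups and under pooling.

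## 1 Introduction

Experiments often end before the outcomes that matter for policy are realized. Observational data record those outcomes, but their treatments are self-selected. Combining the two requires an assumption that carries the selection seen in the short run over to the long run.

Athey, Chetty and Imbens (2020) propose *latent unconfoundedness* (LU). Ghassami et al. (2022) propose *equi-confounding bias* (ECB), in an additive version and a quantile-quantile (QQ) version. Park and Sasaki (2024) give conditions under which the LU estimand lies below the additive ECB estimand, so that the two bracket the truth if either assumption holds. They recommend LU as the conservative choice. They also note that they know of no other assumption that identifies the average effect without further data.

Both the bracket and the recommendation depend on that list. A third reasonable formula might fall below the LU estimand, and a third reasonable assumption might be waiting to be found. We ask whether either can happen.

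Some restriction is needed, since an arbitrary formula can return any number. Ours is motivated by the application of Park and Sasaki, where both outcomes are test scores and thus have no privileged scale (Bond and Lang, 2013). We call a formula *ordinal* if it is invariant to monotone recoding of each outcome, aggregates over treated subgroups, and passes two benchmark checks. For a continuously distributed scalar short-term outcome under overlap, we obtain three results.

First, we determine all values that ordinal formulae can take. Each formula makes the two outcomes of the untreated more concordant and then applies LU. Every increase in concordance arises in this way (Theorem 3.1).

Second, suppose that outcomes are bounded and that the probability of treatment is nonincreasing in the short-term untreated potential outcome. Then the ordinal estimands fill exactly the interval from the LU estimand to the QQ estimand (Theorem 3.2). LU is therefore the most conservative member of an infinite-dimensional class.

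Third, we require the formula to come from an identifying condition that has no testable implications and behaves coherently when groups are compared or pooled. Exactly two such conditions yield ordinal formulae, namely LU and QQ (Theorem 4.1). The additive ECB formula is singled out by a different invariance (Proposition 4.1).

In the broader literature, Angrist and Pischke (2009) and Ding and Li (2019) order the lagged-outcome and difference-in-differences estimands, and Park and Sasaki (2026) place a hybrid estimand between them. Obradović (2024) bounds long-term effects under restrictions on the link between the outcomes. Roth and Sant'Anna (2023) characterize when parallel trends is invariant to transformations. In test equating, the counterparts of LU and QQ are frequency estimation and chained equipercentile equating, compared by Wang et al. (2006). These papers study given methods or models. We know of no earlier description of the range of a class of formulae defined by invariance in this design, or of the conditions that generate them.

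## 2 Data Combination for Long-Term Policy Evaluation

### 2.1 The Baseline Setup

Let $W$ be a binary treatment, and let $Y_1(w)$ and $Y_2(w)$ be the short- and long-term potential outcomes. The experiment ($G=E$) records $(W,Y_1)$. The observational data ($G=O$) record $(W,Y_1,Y_2)$. We work within a covariate cell and maintain internal and external validity:
$$W\perp (Y_1(w),Y_2(w))\mid G=E,\qquad G\perp (Y_1(w),Y_2(w)).$$
The target is $\theta_{\rm ATT}=E[Y_2(1)-Y_2(0)\mid W=1,G=O]$. Results on average effects assume bounded outcomes. Results on distributions do not.

In the observational population, let $P$ be the law of $(Y_1(0),Y_2(0))$ among the untreated and $P'$ its law among the treated. Subscripts denote marginals, and $F,F_1,F_2$ are the distribution functions of $P,P_1,P_2$. Put $p=\Pr(W=1\mid G=O)\in(0,1)$ and $Q=P_1'$.

The law $P$ is observed. The experimental control arm has short-term law $(1-p)P_1+pQ$, so $Q$ is identified. The missing object is $P'_2$.

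**Assumption 2.1 (Continuity and Overlap).** $P_1$ has no atoms and $Q\ll P_1$.

We call such a pair $(P,Q)$ *admissible* and write $g=dQ/dP_1$. The latent propensity score is identified by
$$\pi(y)=\Pr(W=1\mid Y_1(0)=y,G=O)=\frac{p\,g(y)}{1-p+p\,g(y)}.$$

### 2.2 The Alternative Assumptions and Their Identifying Formulae

A *formula* $\Phi$ assigns to each admissible pair a probability law $\Phi(P,Q)$, its candidate for $P_2'$. The resulting estimand is
$$\theta^\Phi=E[Y_2\mid W=1,G=O]-\int z\,d\Phi(P,Q)(z).$$
We write $\phi_\#\mu$ for the image of a measure $\mu$ under $\phi$, and $Q\otimes K$ for the joint law with first marginal $Q$ and conditional law $K$.

The **LU condition** says that $P$ and $P'$ have the same conditional law of $Y_2$ given $Y_1$. Its formula is
$$\Phi^{\rm LU}(P,Q)(B)=E_P[g(Y_1)1\{Y_2\in B\}].$$

The **QQ condition** says that $P_2'=(\psi_P)_\#P_1'$, where $\psi_P=F_2^{-1}\circ F_1$. Its formula is $\Phi^{\rm QQ}(P,Q)=(\psi_P)_\#Q$. For continuous, strictly increasing distribution functions, this is Assumption 8 of Ghassami et al. (2022), which adapts the changes-in-changes model of Athey and Imbens (2006). Park and Sasaki set it aside as unable to recover average effects. It does recover $\theta_{\rm ATT}$, because it identifies the whole law $P_2'$.

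The **additive ECB condition** concerns only the mean and gives
$$\theta^{\rm ECB}=E[Y_2\mid W=1,G=O]-\{E_PY_2+E_QY_1-E_PY_1\}.$$

## 3 The Main Result: Bracketing All Ordinal Estimands

We impose three requirements on a formula, each for all admissible pairs.

**Assumption 3.1 (Scale Invariance).** If $\phi_1,\phi_2$ are nondecreasing and $(\phi_1)_\#P_1$ has no atoms, then
$$\Phi\big((\phi_1,\phi_2)_\#P,\ (\phi_1)_\#Q\big)=(\phi_2)_\#\Phi(P,Q).$$

Reporting the short-term score in percentiles should change nothing. Likewise, the counterfactual pass rate should be the same whether we dichotomize the long-term score before or after the analysis. Allowing $\phi_2$ to have flat parts is a continuity requirement. It follows from strictly increasing recodings if the formula is weakly continuous along $\phi_2+\epsilon\arctan$ as $\epsilon\downarrow0$.

**Assumption 3.2 (Aggregation).** For $\lambda\in[0,1]$,
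$$\Phi(P,\lambda Q+(1-\lambda)\tilde Q)=\lambda\Phi(P,Q)+(1-\lambda)\Phi(P,\tilde Q).$$

Evaluating two treated subgroups against the same comparison group and averaging should agree with evaluating their union.

**Assumption 3.3 (Benchmarks).** (i) $\Phi(P,P_1)=P_2$. (ii) If $Y_2=Y_1$ almost surely under $P$, then $\Phi(P,Q)=Q$.

Part (i) makes no correction when the experiment detects no selection. Part (ii) predicts no change for the treated when no untreated unit changes.

A formula satisfying Assumptions 3.1–3.3 is *ordinal*, and so is its estimand. The LU and QQ formulae are ordinal. So are their mixtures, QQ applied within the deciles of $P_1$, and LU with the conditional law replaced by its isotonic regression. Lemma A.1 describes all ordinal formulae.

Write $\tilde P\succeq P$ if $\tilde P$ has the same marginals as $P$ and a pointwise larger or equal distribution function. This is the *concordance order*. Its largest element is the law $P^\uparrow$ of $(Y_1,\psi_P(Y_1))$, and $\Phi^{\rm QQ}(P,Q)=\Phi^{\rm LU}(P^\uparrow,Q)$.

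**Theorem 3.1 (Representation).** *Let $P_1$ have no atoms.*

*(i) For every ordinal $\Phi$ there is $\tilde P\succeq P$ such that*
$$\Phi(P,Q)=\Phi^{\rm LU}(\tilde P,Q)\quad\text{for all }Q\ll P_1.\tag{1}$$

*(ii) For every $\tilde P\succeq P$ there is an ordinal $\Phi$ satisfying (1).*

The proof is in Appendix A.2. An ordinal formula may thus undo some of the regression to the mean among the untreated, but it can never add any. To sign the effect of doing so, we use a restriction on selection.

**Assumption 3.4 (Monotone Latent Propensity).** $\pi$ agrees $P_1$-almost everywhere with a nonincreasing function.

This assumption is testable because $\pi$ is identified. It holds in the selection model $W=1\{Y_1(0)+\beta Y_2(0)+\nu\le c\}$ of Ashenfelter and Card (1985) when $\beta\geq0$, the noise $\nu$ is independent, and $Y_2(0)$ is stochastically increasing in $Y_1(0)$.

**Theorem 3.2 (Bracketing).** *Suppose that Assumption 2.1 holds.*

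*(i) Under Assumption 3.4, every ordinal $\Phi$ satisfies*
$$\Phi^{\rm QQ}(P,Q)\le\Phi(P,Q)\le\Phi^{\rm LU}(P,Q)$$
*in the sense of first-order stochastic dominance. For bounded outcomes,*
$$\{\theta^\Phi:\Phi\text{ ordinal}\}=[\theta^{\rm LU},\theta^{\rm QQ}].$$

*(ii) Fix $P_1$ and $Q$. If $\theta^{\rm LU}\le\theta^{\rm QQ}$ for every $P$ with this first marginal and a binary $Y_2$, then Assumption 3.4 holds.*

**Corollary 3.1.** *Suppose that Assumptions 2.1 and 3.4 hold, outcomes are bounded, and $\psi_P(y)-y$ is nonincreasing. Then every ordinal $\Phi$ satisfies*
$$\theta^{\rm LU}\le\theta^\Phi\le\theta^{\rm QQ}\le\theta^{\rm ECB}.$$
*The last inequality is an equality if $P_2$ is a translate of $P_1$.*

Both proofs are in Appendix A.3. The inequalities in Theorem 3.2(i) reverse when $\pi$ is nondecreasing.

**Implications of Theorem 3.2.** Under Assumption 3.4, the bracket contains $\theta_{\rm ATT}$ whenever *some* ordinal formula is correct at the true distribution. Neither LU nor QQ needs to hold. If $\theta^{\rm LU}>0$, no ordinal formula can overturn the sign of the effect. If the two untreated score distributions differ only by a shift, the bracket of Park and Sasaki is exactly the set of ordinal estimands. None of this guarantees coverage when every ordinal formula is wrong.

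**Contributions of Theorem 3.2 to the Literature.** Comparing the two endpoints alone is an application of a classical rearrangement inequality. What is new is that Assumptions 3.1–3.3, which say nothing about conservativeness, confine every other formula between them.

The theorem needs no counterpart of the non-explosiveness assumption used by Ding and Li (2019) and by Park and Sasaki. In exchange, Assumption 3.4 is stronger than their stochastic dominance condition, and part (ii) shows that this price is unavoidable. For example, let $P_1$ be uniform, let $g$ equal $3/2,\,1/2,\,1$ on the three thirds of $[0,1]$, and let $Y_2$ indicate the middle third. Stochastic dominance holds, yet $\theta^{\rm QQ}=\theta^{\rm LU}-1/6$.

**Remark 3.1.** The lower bound extends to a vector $Y_1$ with any distribution, provided that overlap holds and $\pi$ is coordinatewise nonincreasing. It suffices that $\Phi$ is invariant to nondecreasing recodings of $Y_2$, satisfies Assumptions 3.2 and 3.3(i), and returns $(1_H)_\#Q$ whenever $Y_2=1_H(Y_1)$ for a Borel upper set $H$. See Appendix A.3.

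## 4 Characterizing the Identifying Assumptions

There are many ordinal formulae. We now ask which of them express an assumption that two groups are comparable.

### 4.1 The LU and QQ Conditions

An *identifying condition* is a relation $P\to P'$, read as "$P$ is a valid comparison group for $P'$." It is defined on laws whose first marginals have no atoms, and it can hold only if $P_1'\ll P_1$.

**Assumption 4.1 (Just Identification).** For every admissible $(P,Q)$, the set $\{P':P\to P',\ P_1'=Q\}$ is nonempty and weakly closed. Its members share one second marginal, denoted $\Phi(P,Q)$.

In words, the condition identifies the counterfactual law and cannot be refuted by admissible data.

**Assumption 4.2 (Coherence).**

(i) $P\to P$.

(ii) If $P\to P'$, $P\to P''$ and $P_1''\ll P_1'$, then $P'\to P''$.

(iii) If $P_1'\ll P_1$ and $\lambda\in(0,1)$, then $P\to P'$ if and only if $P\to(1-\lambda)P+\lambda P'$.

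Part (ii) says that two groups with a common valid comparison group are comparable with each other, given overlap. Part (iii) is natural under data combination, since the experiment samples the whole population. It should not matter whether the assumption compares the untreated with the treated or with everyone. This part resembles the betweenness axiom of Dekel (1986).

**Theorem 4.1 (Exactly Two Conditions).** *An identifying condition satisfies Assumptions 4.1 and 4.2, with a formula satisfying Assumptions 3.1 and 3.3(ii), if and only if it is the LU condition or the QQ condition.*

The proof is in Appendix A.4. The theorem requires no monotonicity of selection, and it determines the condition itself as well as its formula. It gives a precise sense in which the literature has not overlooked a third scale-free assumption. In particular, averaging the LU and QQ formulae with a fixed weight in $(0,1)$ is the formula of no coherent, just-identifying condition.

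Other conditions appear when a requirement is removed.

- Without Assumption 3.3(ii), the naive condition $P_2'=P_2$ qualifies.
- Without Assumption 3.1, QQ can be imposed separately on $\{Y_1\le0\}$ and $\{Y_1>0\}$.
- Without Assumption 4.2(ii), the condition $P'_2=\Phi(P,P_1')$ qualifies for every ordinal $\Phi$.

### 4.2 The Additive ECB Condition

The additive ECB estimand depends on the scale, but it has an invariance of its own. It is unaffected when shocks unrelated to selection are added to the outcomes. Let $\varphi(P,Q)$ be a candidate for the counterfactual mean, defined on admissible pairs with bounded supports, and let $*$ denote convolution.

**Proposition 4.1.** *Suppose that $\varphi(P,Q)=E_QY_1$ whenever $Y_2=Y_1$ under $P$. Then*
$$\varphi(P*R,\ Q*R_1)=\varphi(P,Q)+E_RY_2$$
*holds for all such pairs and all boundedly supported laws $R$ on $\mathbb R^2$ if and only if $\varphi(P,Q)=E_PY_2+E_QY_1-E_PY_1$.*

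The proof is in Appendix A.5. Since the additive ECB estimand changes when $Y_1$ is doubled, no ordinal formula has this invariance.

## 5 Sensitivity Analysis

When Assumption 3.4 fails, Theorem 3.1 still gives the exact set of ordinal estimands. The following outer bound is easier to compute.

**Proposition 5.1.** *Suppose that Assumption 2.1 holds and outcomes are bounded. Let $g=g^\downarrow+g^\uparrow$, where $g^\downarrow$ is nonincreasing, $g^\uparrow$ is nondecreasing, and both are $P_1$-integrable. Put $\Delta=E_P[g^\uparrow(Y_1)\{\psi_P(Y_1)-Y_2\}]$. Then $\Delta\ge0$, and every ordinal $\Phi$ satisfies*
$$\theta^{\rm LU}-\Delta\le\theta^\Phi\le\theta^{\rm QQ}+\Delta.$$

The proof is in Appendix A.5.

Our results also calibrate the sensitivity parameter $\bar\rho$ of Park and Sasaki. Their adjusted estimand is the naive difference in means plus $\bar\rho\,b$, where $b=E_PY_1-E_QY_1$. Let $P$ be normal with standard deviations $\sigma_1,\sigma_2$ and correlation $r$, and let $Q$ be $P_1$ shifted down by $b>0$. Then $g$ is decreasing. By the distributional part of Theorem 3.2(i), the ordinal estimands correspond exactly to
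$$r\,\sigma_2/\sigma_1\le\bar\rho\le\sigma_2/\sigma_1 .$$
This range requires no long-term experimental data.

## 6 Summary

We asked whether a new formula or a new assumption could escape the bracket of Park and Sasaki. For a continuous scalar short-term outcome under overlap and a nonincreasing latent propensity score, no ordinal estimand lies below LU or above QQ. Only these two endpoints come from a coherent, just-identifying condition. The table collects the results.

| | LU | QQ | Additive ECB |
|---|---|---|---|
| Position under Assumption 3.4 | smallest ordinal estimand | largest ordinal estimand | at least QQ if $\psi_P(y)-y$ is nonincreasing |
| Invariant to | monotone recoding | monotone recoding | independent additive shocks |
| Characterized by | Theorem 4.1 | Theorem 4.1 | Proposition 4.1 |

Our class excludes formulae that use treated outcomes to build the untreated counterfactual, that are defined only for some admissible pairs, or that are nonlinear in $Q$. We have not classified identifying conditions for vector-valued short-term outcomes.

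## Appendix A: Mathematical Proofs

### A.1 Ordinal Formulae as Operators

Let $\mathcal M$ be the set of measurable functions $[0,1]\to[0,1]$, identified almost everywhere. Put $e_t(u)=1\{u>t\}$. Call $T:\mathcal M\to\mathcal M$ a *sorting operator* if

- $m\le m'$ implies $Tm\le Tm'$;
- $\int Tm=\int m$;
- $Te_t=e_t$ for all $t\in[0,1]$.

The first two properties give the contraction inequality of Crandall and Tartar (1980):
$$\int(Tm-Tm')^+\le\int\{T(m\vee m')-Tm'\}=\int(m-m')^+.\tag{2}$$
In particular, $T$ is continuous in $L^1$.

Under $P$, the rank $U=F_1(Y_1)$ is uniform and $Y_1=F_1^{-1}(U)$ almost surely. Let $m_z(u)=P(Y_2>z\mid U=u)$.

**Lemma A.1.** *A formula is ordinal if and only if, for some sorting operator $T$ and all admissible pairs,*
$$\Phi(P,Q)((z,\infty))=\int (Tm_z)(F_1(y))\,dQ(y).\tag{3}$$
*In that case $\Phi(P,Q)=\int K_P(y,\cdot)\,dQ(y)$ for a Markov kernel $K_P$.*

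*Proof.* Let $\Phi$ be ordinal, and fix $P$ and $z$. By Assumption 3.2, the map
$$f\mapsto\|f\|_1\,\Phi(P,fP_1/\|f\|_1)((z,\infty))$$
is additive and positively homogeneous on nonnegative $f\in L^1(P_1)$. Its values lie between $0$ and $\|f\|_1$. It therefore equals $\int fh_z\,dP_1$ for some $0\le h_z\le1$. The functions $h_z$ are nonincreasing in $z$, and $\int h_z\,dP_1=1-F_2(z)$ by Assumption 3.3(i). The usual construction over rational $z$ gives a kernel $K_P$ with $K_P(\cdot,(z,\infty))=h_z$.

For $m\in\mathcal M$, consider the law with uniform $Y_1$ and binary $Y_2$ of conditional mean $m$. Let $Tm$ be the probability that its kernel assigns to $1$. Assumption 3.1 with $\phi_1=F_1$ and $\phi_2=1\{\cdot>z\}$ gives (3), and Assumption 3.3(i) gives $\int Tm=\int m$. If $m\le m'$, apply (3) to a law with uniform $Y_1$, $Y_2\in\{0,1,2\}$, $m_0=m'$ and $m_1=m$. This gives $Tm\le Tm'$. Applying (3) and Assumption 3.3(ii) to the law of $(U,U)$ gives $Te_t=e_t$.

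Conversely, let $T$ be a sorting operator. Order preservation and continuity show that (3) is a survival function in $z$. Assumptions 3.2 and 3.3 follow directly. A permitted $\phi_1$ leaves $U$ unchanged almost surely. The event $\{\phi_2(Y_2)>z\}$ is either trivial or of the form $\{Y_2>z'\}$ or $\{Y_2\ge z'\}$. The last case follows from the preceding one by continuity of $T$. Thus Assumption 3.1 holds. ∎

### A.2 Proof of Theorem 3.1

**Part (i).** Put $\tilde P=P_1\otimes K_P$. It satisfies (1) and has the same marginals as $P$. Taking $m'=e_t$ in (2) gives $\int_0^tTm_z\le\int_0^tm_z$. With $t=F_1(y)$, this reads
$$\tilde P(Y_1\le y,Y_2>z)\le P(Y_1\le y,Y_2>z).$$
Hence $\tilde P\succeq P$.

**Part (ii).** We realize the elementary transfers of Tchen (1980) by sorting operators and then pass to a limit. Let $\tilde m_z$ be defined from $\tilde P$ as $m_z$ is from $P$.

The set $\mathcal T$ of sorting operators is closed under composition. Give $\mathcal M$ the weak $L^2$ topology, in which it is compact. Then $\mathcal T$ is a closed, hence compact, subset of the product $\mathcal M^{\mathcal M}$.

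*Step 1: a finite problem.* Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of length $1/n$. Fix $z_1<\dots<z_n$, and set $z_0=-\infty$ and $z_{n+1}=\infty$. For $T\in\mathcal T$, define the tables
$$D_{ij}=\int_{I_i}(Tm_{z_{j-1}}-Tm_{z_j}),\qquad \Gamma_{ij}=\int_{I_i}(\tilde m_{z_{j-1}}-\tilde m_{z_j}).$$
They are nonnegative and have the same margins. So
$$d_{kl}=\sum_{i\le k,\ j\le l}(\Gamma_{ij}-D_{ij})$$
vanishes when $k\in\{0,n\}$ or $l\in\{0,n+1\}$.

The operators with $d\ge0$ form a compact set, which contains the identity because $\tilde P\succeq P$. Choose $T$ in this set to minimize $\sum d_{kl}$. We show that $d=0$. Suppose not.

*Step 2: locating a transfer.* Let $i$ be the first row in which $d$ is not identically zero. Let $j_0,\dots,j'-1$ be a maximal run of columns on which $d_{i\cdot}>0$. Then $\Gamma_{ij'}-D_{ij'}=-d_{i,j'-1}<0$, so $D_{ij'}>0$.

Let $k>i$ be the first row with $d_{kl}=0$ for some $l$ in the run. The sum of $\Gamma-D$ over rows $i+1,\dots,k$ and columns $j_0,\dots,l$ is $-d_{il}-d_{k,j_0-1}<0$. Hence $D_{i'j}>0$ for some cell $(i',j)$ in this block.

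By the choice of $k$, $d$ is positive on the rectangle $\{i,\dots,i'-1\}\times\{j,\dots,j'-1\}$. Choose $\delta>0$ smaller than $D_{ij'}$, $D_{i'j}$ and all values of $d$ on this rectangle.

*Step 3: realizing the transfer.* Put $a=\int_{I_i}Tm_{z_{j'}}$ and $b=\int_{I_{i'}}Tm_{z_{j-1}}$. Given $m\in\mathcal M$, let $x_r=\int_{I_r}m$ and
$$\tau=\min\{\delta,\ (x_i-a)^+,\ (b-x_{i'})^+\}.$$
Replace $x_i$ by $x_i-\tau$ and $x_{i'}$ by $x_{i'}+\tau$. Both remain in $[0,1/n]$. On each $I_r$, let $Sm$ be the indicator of the rightmost subinterval whose length is the updated $x_r$.

The quantity $\tau$ is nondecreasing in $x_i$, nonincreasing in $x_{i'}$, and 1-Lipschitz in each. So $S$ preserves order, and it clearly preserves integrals. For $m=e_t$, either $x_i=0$ or $x_{i'}=1/n$, so $\tau=0$ and $Se_t=e_t$. Thus $S\in\mathcal T$.

For $m=Tm_{z_l}$, we have $\tau=\delta$ if $j\le l<j'$ and $\tau=0$ otherwise. Passing from $T$ to $S\circ T$ therefore lowers $d$ by $\delta$ on the rectangle and changes it nowhere else. This contradicts minimality, so $d=0$.

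*Step 4: the limit.* Enumerate the rationals. Let $T_n$ be the operator just obtained when the $z_j$ are the first $n$ of them. For each rational $z$ and all large $n$,
$$\sup_t\Big|\int_0^t(T_nm_z-\tilde m_z)\Big|\le1/n.$$
Hence $T_nm_z\to\tilde m_z$ weakly. A cluster point $T\in\mathcal T$ of $(T_n)$ satisfies $Tm_z=\tilde m_z$ for all rational $z$. Its formula (3) is ordinal and satisfies (1). ∎

### A.3 Proofs of Theorem 3.2, Corollary 3.1 and Remark 3.1

Suppose that $R'\succeq R$, with first marginal $P_1$. If $\gamma$ is nonincreasing and $P_1$-integrable, and $\xi$ is bounded and nondecreasing, then
$$E_{R'}[\gamma(Y_1)\xi(Y_2)]\le E_R[\gamma(Y_1)\xi(Y_2)].\tag{4}$$
For indicators of half-lines this is the definition of $\succeq$, and for constants it is an equality. Integration over level sets and truncation give the general case.

**Theorem 3.2(i).** Assumption 3.4 says that $g$ is nonincreasing. Apply (4) with $\gamma=g$ to $P^\uparrow\succeq\tilde P\succeq P$, where $\tilde P$ comes from Theorem 3.1(i). This orders the counterfactual laws and hence the estimands. Mixtures of $\Phi^{\rm LU}$ and $\Phi^{\rm QQ}$ are ordinal and attain every intermediate value.

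**Theorem 3.2(ii).** Let $B=\{g<s\}$ and $Y_2=1_B(Y_1)$. Put $H=\{F_1>1-P_1(B)\}$, so that $P_1(H)=P_1(B)$. The LU and QQ counterfactual means are $Q(B)$ and $Q(H)$. Therefore
$$\theta^{\rm LU}-\theta^{\rm QQ}=\int_{H\setminus B}(g-s)\,dP_1+\int_{B\setminus H}(s-g)\,dP_1 .$$
This is strictly positive unless $B=H$ almost everywhere. So every set $\{g<s\}$ is an upper half-line up to a null set, and $g$ has a nonincreasing version.

**Corollary 3.1.** Since $E_P\psi_P(Y_1)=E_PY_2$,
$$\theta^{\rm ECB}-\theta^{\rm QQ}=\operatorname{Cov}_P\big(g(Y_1),\ \psi_P(Y_1)-Y_1\big).$$
Both functions are nonincreasing, so the covariance is nonnegative. It vanishes when the second is constant.

**Remark 3.1.** Repeat the first half of the proof of Lemma A.1, holding $P_1$ fixed in place of the uniform law. This gives an operator $T$ that preserves order and $P_1$-integrals and fixes every $1_H$. Inequality (2) gives $\int_{H^c}Tm_z\,dP_1\le\int_{H^c}m_z\,dP_1$, where now $m_z=P(Y_2>z\mid Y_1)$. Each set $\{g>s\}$ is the complement of an upper set. Integrating over $s$ gives $\Phi(P,Q)\le\Phi^{\rm LU}(P,Q)$. ∎

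### A.4 Proof of Theorem 4.1

We use a standard fact. If $R_1$ has no atoms and $R_2=\psi_\#R_1$ with $\psi$ nondecreasing, then $\psi_R=\psi$ almost everywhere under $R_1$.

**Sufficiency.** The formulae of LU and QQ are those of the sorting operators $Tm=m$ and $Tm=e_{1-\int m}$, so they are ordinal. The set in Assumption 4.1 is a single law under LU and the set of couplings of two fixed marginals under QQ. Assumption 4.2(i) is immediate. Part (ii) holds because $P'$ inherits the conditional law of $P$ under LU and the map $\psi_P$ under QQ. Part (iii) holds because, for fixed $P$, each condition is a linear equation in $P'$ that $P$ satisfies.

**Necessity.** We proceed in five steps.

*Step 1: the structure of the relation.* Let $\mathcal C(P)$ consist of the nonnegative multiples of all $P'$ with $P\to P'$.

(a) *If $P\to R$ and $R_1$ is equivalent to $P_1$, then $\mathcal C(R)=\mathcal C(P)$.* Assumption 4.2(ii) gives $\mathcal C(P)\subset\mathcal C(R)$. In particular $R\to P$, and the reverse inclusion follows in the same way.

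(b) *If $\mu\in\mathcal C(P)$ and $\nu$ is a finite measure with $\nu_1\ll P_1$, then $\nu\in\mathcal C(P)$ if and only if $\mu+\nu\in\mathcal C(P)$.* Let $R$ be the normalization of $P+\mu$. By Assumption 4.2(iii) and (a), $\mathcal C(R)=\mathcal C(P)$. Applying Assumption 4.2(iii) first to $R$ and then to $P$,
$$\nu\in\mathcal C(P)\iff P+\mu+\nu\in\mathcal C(P)\iff\mu+\nu\in\mathcal C(P).$$

By (b), $\Phi$ satisfies Assumption 3.2. By Assumption 4.2(i), it satisfies Assumption 3.3(i). So $\Phi$ is ordinal. Let $K_P$ and $T$ be as in Lemma A.1.

(c) *If $P\to P'$, then $K_{P'}=K_P$ almost everywhere under $P_1'$.* Indeed, Assumption 4.2(ii) gives $\Phi(P',Q)=\Phi(P,Q)$ for all $Q\ll P_1'$.

(d) *$P\to Q\otimes K_P$ for all $Q\ll P_1$.* Partition the line into $n$ intervals $I$ of $Q$-mass $1/n$. For each $I$, choose a law in $\mathcal C(P)$ with first marginal $Q(\cdot\mid I)$. Their average lies in $\mathcal C(P)$ by (b), has first marginal $Q$, and agrees with $Q\otimes K_P$ on all sets $I\times B$. The two distribution functions differ by at most $1/n$, so weak closedness proves the claim.

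(e) *If $P_1$ and $R_1$ are equivalent and $K_P=K_R$, then $\mathcal C(P)=\mathcal C(R)$.* By (d) and (a), both equal $\mathcal C(P_1\otimes K_P)$.

*Step 2: binary outcomes.* For integrable $f\ge0$ and $m\in\mathcal M$, let $[f,m]$ be the measure on $[0,1]\times\{0,1\}$ with density $fm$ on $\{Y_2=1\}$ and $f(1-m)$ on $\{Y_2=0\}$. For $f\neq0$, its *link* is the function $K(\cdot,\{1\})$ of its normalization. By (3), the link is $T(m\circ F_f^{-1})\circ F_f$, where $F_f$ is the distribution function of $f/\int f$.

Let $\mathcal H$ be the set of fixed points of $T$. It contains every $e_t$ and has four further properties.

(H1) *$Tm\in\mathcal H$ for every $m$.* By (d), $[1,m]\to[1,Tm]$. Now use (c).

(H2) *$\mathcal H$ is closed in $L^1$ and under maxima and minima.* Closedness follows from (2). For $h,k\in\mathcal H$, we have $T(h\vee k)\ge h\vee k$ with equal integrals, so equality holds. Minima are handled in the same way.

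(H3) *If $h\in\mathcal H$ and $f\ne0$, then $[f,h]$ has link $h$, and $h\circ F_f^{-1}\in\mathcal H$.* By (d), $[f,h]\in\mathcal C([1,h])$. Now use (c) and the expression for the link.

For $h\in\mathcal H$, let $N_h$ be the linear span of the residuals $f(m-h)$, taken over all $[f,m]$ with $f>0$ and link $h$.

(H4) *If $h,k\in\mathcal H$, $w\ge0$ is integrable, and $w(k-h)\in N_h$, then $w(k-h)=0$.* We may assume $w\neq0$. Writing $w(k-h)=\sum_is_if_i(m_i-h)$ gives
$$[w,k]-[w,h]=\sum_is_i\big([f_i,m_i]-[f_i,h]\big).$$
By (d) and (e), every measure here other than $[w,k]$ lies in $\mathcal C([1,h])$. Move the terms with negative coefficients to the other side and apply (b). This shows that $[w,k]\in\mathcal C([1,h])$. Its link is then $h$ by (c) and $k$ by (H3).

*Step 3: the constant fixed points.* Let $A$ be the set of constants in $\mathcal H$. It is closed and contains $0$ and $1$. Every $h\in\mathcal H$ takes values in $A$ almost everywhere. To see this, take $c$ in its essential range, apply (H3) with $f=1\{|h-c|<\epsilon\}$, and let $\epsilon\downarrow0$.

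We claim that $A=[0,1]$ or $A=\{0,1\}$. Suppose that $a<b$ belong to $A$ and no point between them does. Put $c=(a+b)/2$ and $h=Tc$. Then $a\le h\le b$. So $h$ takes only the values $a$ and $b$, each on a set of measure $1/2$.

Every $\{a,b\}$-valued member of $\mathcal H$ is nondecreasing. Otherwise some member equals $b$ on a set of positive measure lying to the left of a set of positive measure where it equals $a$. By (H3), every single downward step from $b$ to $a$ would belong to $\mathcal H$. The upward steps $(e_t\vee a)\wedge b$ also belong to $\mathcal H$. By (H2), every $\{a,b\}$-valued function would then belong to $\mathcal H$, including $k=a+b-h$. But $k-h=2(c-h)$ is a nonzero element of $N_h$, contradicting (H4).

Thus $h=a+(b-a)e_{1/2}$. If $f>0$ has mass $1/2$ on each half of $[0,1]$, then $[f,c]$ has link $h\circ F_f=h$. Hence
$$\eta=(1-f)(c-h)\in N_h.$$

If $b<1$, let $f$ equal $1,\,1,\,1/2,\,3/2$ on the four quarters of $[0,1]$. Then $\eta$ is zero on the first half, negative on the third quarter, and positive on the fourth. On those two quarters, $e_{3/4}-h$ equals $-b$ and $1-b$. So $\eta=w(e_{3/4}-h)$ for a bounded $w\ge0$, contradicting (H4).

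If $a>0$, the values $3/2,\,1/2,\,1,\,1$ and the fixed point $e_{1/4}$ give the same contradiction. So $(a,b)=(0,1)$, which proves the claim.

*Step 4: the two operators.* If $A=\{0,1\}$, Step 3 shows that $\mathcal H$ consists of the functions $e_t$. By (H1) and preservation of integrals, $Tm=e_{1-\int m}$. Thus $K_P(y,\cdot)$ is the point mass at $\psi_P(y)$.

Suppose instead that $A=[0,1]$. Fix $t\in(0,1)$ and $\epsilon\in(0,1/2)$. Let $m$ equal $1-\epsilon$ on $[0,t]$ and $\epsilon$ on $(t,1]$, and put $h=Tm$. Since constants are fixed, $\epsilon\le h\le1-\epsilon$.

The function $h-m\in N_h$ is nonpositive on $[0,t]$ and nonnegative on $(t,1]$. On these intervals, $e_t-h$ is at most $-\epsilon$ and at least $\epsilon$, respectively. So $h-m=w(e_t-h)$ for a bounded $w\ge0$, and (H4) gives $h=m$. Letting $\epsilon\downarrow0$ shows that $1-e_t\in\mathcal H$.

For arbitrary $m$, apply (2) with $m'=e_t$ and with $m'=1-e_t$. Together with preservation of integrals, this gives $\int_0^tTm=\int_0^tm$ for all $t$. So $T$ is the identity, and $K_P$ is the conditional law of $Y_2$ given $Y_1$.

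*Step 5: the two conditions.* If $T$ is the identity, (c) and (d) show that $P\to P'$ exactly when LU holds.

In the other case, $P\to P'$ implies $P_2'=(\psi_P)_\#P_1'$. Conversely, suppose that this equality holds and $P_1'\ll P_1$. Then $R=(P+P')/2$ satisfies $R_2=(\psi_P)_\#R_1$, so $K_R=K_P$. By (e), $P\to R$, and Assumption 4.2(iii) gives $P\to P'$. ∎

### A.5 Proofs of Propositions 4.1 and 5.1

**Proposition 4.1.** The additive formula plainly has the stated invariance. Conversely, let $R$ be the law of $(Y_1,Y_1)$ with $Y_1\sim P_1$. Since $R_1=P_1$ and $P*R=R*P$,
$$\varphi(P,Q)+E_PY_1=\varphi(P*R,\ Q*P_1)=\varphi(R,Q)+E_PY_2=E_QY_1+E_PY_2 .\qquad∎$$

**Proposition 5.1.** Let $\tilde P$ be as in Theorem 3.1(i). Apply (4) with $\gamma=-g^\uparrow$ along $P\preceq\tilde P\preceq P^\uparrow$. The expectation of $g^\uparrow(Y_1)Y_2$ rises at each of the two steps, by a total of $\Delta$. So $\Delta\geq0$, and each rise is at most $\Delta$. By (4) again, the expectation of $g^\downarrow(Y_1)Y_2$ falls at each step. The counterfactual mean therefore rises by at most $\Delta$ at each step, which gives both inequalities. ∎
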